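# Controlling FDR in monitoring group-level simultaneous signals as data sources keep arriving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-site studies often grow one site at a time, and knockoff statistics make it cheap to update the list of simultaneous signals after each arrival. Existing false discovery rate (FDR) guarantees for such lists require the number of sites to be fixed in advance. This paper asks what it costs to inspect every update and stop at will. For the product statistic of the generalized simultaneous knockoff filter, the FDR can then tend to one. We present a procedure that keeps the expected maximum of the false discovery proportion below $q$ over arbitrarily many sites, in finite samples. Its correction does not involve the number of sites. To first order it is $\log(T/q)$ on a log-likelihood scale, where $T$ bounds the turnover of the candidate pool and equals one if the pool only shrinks. We prove that this is optimal, including the leading constant. For shrinking pools we also determine the exact worst case of every monotone test. The main tool is a comparison inequality showing that first-in, first-out turnover is least favorable.

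**Keywords:** FDR, Knockoffs, Optional stopping, Replicability, Scan statistics

## 1 Introduction

Research networks increasingly collect the same candidate predictors at many sites and look for associations that hold at all of them. The sites rarely deliver their data together, so the analysis is repeated as the network grows. The version that gets reported may then depend on the results. In this paper, we develop a knockoff-based framework whose FDR guarantee holds whichever version is reported.

### 1.1 The N3C example

Wang et al. (2023) proposed the generalized simultaneous (GS) knockoff filter to select groups of predictors that are associated with an outcome at every site. They studied long COVID in the National COVID Cohort Collaborative (N3C), using 37 groups, four of the 83 contributing sites, and level $q=0.2$. They note that stored summary statistics allow the results to be updated when another site joins. Their theorem concerns a fixed number of sites.

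This suggests a question that, to our knowledge, has not been studied: *can the updated lists be monitored, and at what price?* The problem is unusual in that further data change the hypotheses. A simultaneous signal for four sites becomes a false discovery if it is null at the fifth.

### 1.2 Monitoring group-level simultaneous signals

Write $[M]=\{1,\dots,M\}$ for the groups. At site $k=1,2,\dots$, let $\mathcal H^k\subseteq[M]$ be the groups that are conditionally independent of the outcome given the other predictors. The site reports group knockoff statistics $W^k=Z^k-\widetilde Z^k\in\mathbb R^M$. We call $(W^k,\mathcal H^k)_{k\ge1}$ a *stream* if:

1. the vectors $W^1,W^2,\dots$ are independent;
2. given $|W^k|$ and the signs outside $\mathcal H^k$, the signs of the nonzero $W^k_m$, $m\in\mathcal H^k$, are independent fair coins.

Property 2 is the standard guarantee of Fixed-X and Model-X group knockoffs (Dai and Barber, 2016; Candès et al., 2018; Wang et al., 2023). Nothing else is assumed.

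After $k$ sites the union null set is $\mathcal H^{1:k}=\bigcup_{l\le k}\mathcal H^l$. For selections $\widehat S_k$ based on these sites, define

$$
\mathrm{FDP}_k=\frac{|\widehat S_k\cap\mathcal H^{1:k}|}{|\widehat S_k|\vee1},\qquad \mathrm{FDR}_{\rm mon}=\mathbb E\Big[\sup_k \mathrm{FDP}_k\Big].
$$

Our goal is $\mathrm{FDR}_{\rm mon}\le q$. This controls the FDR at any data-dependent number of sites, even one chosen in hindsight.

### 1.3 Related prior work

For a fixed number of sites, Dai and Zheng (2023) and Wang et al. (2023) apply the knockoff filter of Barber and Candès (2015) to the products $\prod_{l\le k}W^l_m$. Li et al. (2022) require a positive sign at every site. The joint mirror procedure of Deng et al. (2024) does the same, and estimates the false discoveries by counting features with exactly one negative sign. We use their count.

Katsevich and Ramdas (2020) use exponential martingales to bound the FDP along one increasing path of sets, with a fixed null set. We use the same likelihood ratios. Applying their bound at each site with a union bound gives a correction that grows like $\log k$, and we know of no better guarantee for the present problem.

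The expected supremum of the FDP appears in online testing (Xu and Ramdas, 2022), and de Heide (2026) gives general closure principles for anytime-valid FDR control. In these works hypotheses arrive or evidence accumulates, while the truth of each hypothesis stays fixed.

Our proofs also draw on CUSUM statistics (Page, 1954; Lorden, 1971) and scan statistics (Erdős and Rényi, 1970; Glaz et al., 2001). The idea of charging for the length of a path of tests goes back to Hotelling (1939).

### 1.4 Our contribution

- We give a procedure with $\mathrm{FDR}_{\rm mon}\le q$ for every stream. For shrinking pools, its threshold depends on neither the number of sites nor the number of groups.
- We show that the price of monitoring is $\log(T/q)$ to first order, through a matching lower bound for all procedures that select from the pool.
- We reduce worst-case error rates exactly to problems about windows in one sequence of coin tosses.
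- We show that the ordinary knockoff+ test has worst-case monitored FDR equal to one with product signs, but $(1+o(1))\,q\log_2(1/q)$ with joint mirror counts on a shrinking pool.

## 2 Pool construction methods

The magnitudes of the statistics decide which groups are under consideration.

**Definition 2.1.** A *pool sequence* starting at a fixed site $k_0$ is a sequence of sets $A_k\subseteq[M]$, $k\ge k_0$, with $A_k$ determined by $|W^1|,\dots,|W^k|$. Its number of *late admissions* is

$$
J_k=\sum_{l=k_0+1}^k|A_l\setminus A_{l-1}|.
$$

It is *nested* if $J_k=0$ for all $k$.

Three constructions are natural.

- *Threshold pools.* The sets $A_k=\{m:\min_{l\le k}|W^l_m|\ge t\}$ are nested for each fixed $t$.
- *Ranked pools.* Let $A_k$ contain the $r$ groups with the largest $\prod_{l\le k}|W^l_m|$. This is the ranking used by the GS filter.
- *Occasionally ranked pools.* Refresh the ranked pool only at $k=1,2,4,\dots$. Then $J_k\le r\log_2k$.

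## 3 Monitored Simultaneous Knockoff Method

Two simple strategies suggest themselves. The first reruns the GS filter after every site. Its difficulty is that the sign of a product is tossed afresh at each site where the group is null (Proposition 4.1).

The second keeps the previous survivors and deletes groups in increasing order of their newest magnitude. It stops deleting when $1+D\le qR$, where $R$ survivors have only positive signs and $D$ do not. This also fails. Let $a=1/q$ be an integer and $M=2a-1$. At site $k$, let group $k$ be the only null group and have the smallest magnitude, and let all other statistics be positive. A null group with a negative sign is deleted at once, while one with a positive sign stays. For fixed $\eta\in(0,1)$, the FDP after $\lfloor2(1-\eta)a\rfloor$ sites tends to $(1-\eta)/(1+\eta)$ as $q\to0$, by the law of large numbers. For this reason Definition 2.1 does not let pools depend on signs.

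### 3.1 Preliminaries

**Definition 3.1.** At site $k$, a group $m\in A_k$ is a *winner* if $W^1_m,\dots,W^k_m$ are all positive. It is a *control* if exactly one of them is negative and the rest are positive. Let $R_k$ and $D_k$ count the winners and the controls. Let $F_k$ count the groups that were controls earlier but are not now. Let $V_k$ be the unobserved number of winners in $\mathcal H^{1:k}$.

**Definition 3.2.** For $u,d\ge0$, the *evidence* is

$$
I(u,d)=\sup_{0\le\theta<1}\{u\log(1+\theta)+d\log(1-\theta)\}.
$$

This is the log-likelihood ratio against a fair coin after $u$ heads and $d$ tails. It vanishes for $u\le d$. For $u>d$, the optimal value of $\theta$ is $(u-d)/(u+d)$, as a limit if $d=0$, and

$$
I(u,d)=u\log\frac{2u}{u+d}+d\log\frac{2d}{u+d},\qquad \frac{(u+d)\theta^2}{2}\le I(u,d)\le u\log2. \tag{1}
$$

The lower bound is Pinsker's inequality. The function $I$ is continuous, homogeneous of degree one, nondecreasing in $u$, and strictly decreasing in $d\in[0,u]$.

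### 3.2 Algorithm

Fix $\epsilon\in(0,1/2]$ and finitely or countably many pool sequences. Give each a *turnover budget* $T\ge1$ and a weight $\pi>0$, with weights summing to at most one. Nested pools use $T=1$. When site $k$ arrives, proceed as follows.

- *Step 1: Test statistics.* The site computes and sends $W^k$.
- *Step 2: Counting.* For each pool sequence that has started, update $A_k$, $J_k$, $R_k$ and $D_k$.
- *Step 3: Testing.* A pool passes the *turnover test* if $J_k\le(T-1)R_k$ and

$$
I\big((1-\epsilon)qR_k,\;D_k\big)\ \ge\ \lambda:=\log\Big(1+\frac{18(T+q)}{\pi\epsilon^2q}\Big). \tag{2}
$$

- *Step 4: Selection.* Report the winners of a passing pool with the most winners. If no pool passes, report nothing.

With $u=(1-\epsilon)qR_k$, inequality (1) shows that (2) holds whenever $D_k\le u-2\sqrt{\lambda u}$. For long lists and small $\epsilon$, the test therefore approaches the joint mirror criterion $1+D_k\le qR_k$.

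The turnover need not be known. One can run the same pools with budgets $2^{i-1}$ and weights $1/\{i(i+1)\}$, $i\ge1$, which adds a term of order $\log\log T$ to $\lambda$.

For a single nested pool sequence, Step 3 can instead use the *ledger test*

$$
1+D_k+F_k\le q\,(R_k-F_k). \tag{3}
$$

This test keeps counting former controls. It equals the knockoff+ test when $F_k=0$, so it suits short lists with few former controls.

## 4 Main results

**Proposition 4.1.** *Suppose that all $M\ge1/q$ groups are null at every site, and that for each $k$ the magnitudes $\prod_{l\le k}|W^l_m|$ are almost surely nonzero and distinct. Run the GS knockoff+ filter after each site, and stop at the first nonempty list or at site $K$. The FDR is at least $1-(1-2^{-\lceil1/q\rceil})^K$.*

At $q=0.2$ this bound exceeds $q$ for $K=8$ and exceeds $0.92$ for $K=83$. The proof is in Appendix E.

**Theorem 4.2.** *For every stream, the procedure of Section 3.2 satisfies $\mathrm{FDR}_{\rm mon}\le q$. The same holds for the ledger test (3) on a single nested pool sequence.*

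The proof of Theorem 4.2 is in Appendix B.

The next result identifies the least favorable streams. Call $\Phi(R,D)\in\{0,1\}$ a *monotone test* if it is nondecreasing in $R$ and nonincreasing in $D$.

**Theorem 4.3.**

*(a) Fix integers $v\ge1$, $d\ge0$ and $n\ge v+d$. Over all $M$, all streams and all pool sequences with $|A_{k_0}|+\sup_kJ_k\le n$,*

$$
\max\ \mathbb P(\exists k:V_k\ge v,\ D_k\le d)
=\mathbb P\big(\text{some $v+d$ consecutive tosses among $n$ fair tosses contain at least $v$ heads}\big).
$$

*(b) Fix $M$ and a monotone test $\Phi$, and report the winners whenever $\Phi(R_k,D_k)=1$. Toss $M$ fair coins. For $0\le s\le c\le M$, let $H$ be the number of heads among tosses $s+1,\dots,c$, and put*

$$
\phi(s,c)=\frac{H}{(s+H)\vee1}\,\Phi(s+H,\;c-s-H).
$$

*Over all streams and nested pool sequences,*

$$
\max\ \mathrm{FDR}_{\rm mon}=\max_{(s_k),(c_k)}\ \mathbb E\Big[\max_k\phi(s_k,c_k)\Big],
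$$

*where $(s_k)$ and $(c_k)$ range over nonincreasing integer sequences with $0\le s_k\le c_k\le M$.*

The proof of Theorem 4.3 is in Appendix C. Part (b) implies $\mathrm{FDR}_{\rm mon}\le\mathbb E\max_{s\le c}\phi(s,c)$. Any monotone test can therefore be calibrated by simulating $M$ coin tosses, without the constants in (2).

To state the optimality result, fix $\rho\in[0,1)$, $T\ge1$ and $\beta>0$. A procedure may be randomized and may use all statistics and pools seen so far. Say that it *finds lists of size $r$* if $\mathbb P(\widehat S_k\ne\emptyset)\ge1-\beta$ for every stream, pool sequence and site $k$ at which, almost surely,

$$
V_k=0,\qquad R_k\ge r,\qquad D_k\le\rho qR_k,\qquad J_k\le(T-1)R_k. \tag{4}
$$

Thus it need only report something when all winners are true and the estimated FDP is at most $\rho q$. Define

$$
r^*=\frac{\log(T/q)}{q\,I(1,\rho)}.
$$

**Theorem 4.4.** *Fix $\rho\in[0,1)$ and $\delta\in(0,1)$. There exist $\epsilon,\beta,x_0>0$, depending only on $\rho$ and $\delta$, such that the following hold whenever $q\le1/2$, $T\ge1$ and $T/q\ge x_0$.*

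*(a) The turnover test with $\pi=1$ reports all winners whenever (4) holds with $r=(1+\delta)r^*$.*

*(b) Every procedure with $\widehat S_k\subseteq A_k$ that finds lists of size $(1-\delta)r^*$ has FDR greater than $q$ at some bounded stopping time, for some stream and pool sequence. If $T=1$, the restriction $\widehat S_k\subseteq A_k$ can be dropped.*

The proof of Theorem 4.4 is in Appendix D. For comparison, at one prespecified site the joint mirror criterion needs $1/\{q(1-\rho)\}$ winners. When there are no controls, monitoring raises the required number from $1/q$ to about $q^{-1}\log_2(T/q)$.

**Proposition 4.5.** *Report the winners of a nested pool sequence whenever $1+D_k\le qR_k$. As $q\to0$, the supremum of $\mathrm{FDR}_{\rm mon}$ over all $M$, streams and nested pools is $(1+o(1))\,q\log_2(1/q)$.*

The proof of Proposition 4.5 is in Appendix E.

## 5 Discussion

We have shown that lists of simultaneous signals can be monitored at a price set by the turnover of the candidate pool. A false winner must have had a positive sign at the first site where it was null. One coin per group therefore suffices for the whole analysis, however many sites follow. The product statistic does not have this property.

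The results have limitations. First, the constant in (2) is not optimized, and Theorem 4.4 is a first-order statement as $T/q\to\infty$. With a few prespecified looks, a union bound can be cheaper. For lists as short as those in the N3C study, the ledger test or calibration by Theorem 4.3 is more suitable. We have not run simulations or analyzed N3C data.

Second, the worst cases are taken over all streams, so further assumptions on the non-null statistics could lower the price. We also do not claim that joint mirror counts dominate product signs at a fixed number of sites.

Third, independence excludes later sites that adapt their analysis to published interim lists. The price of allowing such feedback remains open.

## Appendix A: Technical lemmas

For finite sets $B_1,B_2,\dots$, with $B_0=\emptyset$, call $n_k=\sum_{l\le k}|B_l\setminus B_{l-1}|$ the number of *admissions* up to time $k$. Statements about infinite sequences follow from the finite case by monotone convergence.

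Let $k_m$ be the first site at which group $m$ is null, with $k_m=\infty$ if there is none. For finite $k_m$, put $\xi_m=\operatorname{sign}W^{k_m}_m$. Call $m$ a *head* if $\xi_m=1$ and a *tail* if $\xi_m=-1$. Let $\mathcal F$ be generated by all magnitudes and all signs other than the $\xi_m$. Define

$$
C_k=\{m\in A_k:\ W^l_m\ne0\text{ for all }l\le k,\ \text{ and }W^l_m>0\text{ for all }l\le k,\ l\ne k_m\}.
$$

Put $B_k=C_k\cap\mathcal H^{1:k}$, and let $t_k$ be the number of tails in $B_k$.

**Lemma A.1.** *Given $\mathcal F$, the sets $A_k,B_k,C_k$ are fixed and the nonzero $\xi_m$ are independent fair signs. The number of heads in $B_k$ is $V_k$, and*

$$
R_k=|C_k|-t_k,\qquad t_k\le D_k. \tag{5}
$$

*For sites $l_1<\dots<l_j$, the sequence $B_{l_1},\dots,B_{l_j}$ has at most $|C_{l_1}|+J_{l_j}$ admissions. If the pools are nested, so are the $C_k$.*

*Proof.* The first sentence follows from the definitions of a stream and a pool sequence. The winners are the members of $C_k$ other than the tails in $B_k$, and each of those tails is a control. This gives the formula for $V_k$ and (5).

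Let $e_m$ be the first site at which the conditions on $W_m$ in the definition of $C_k$ fail. Then $m\in C_k$ exactly when $m\in A_k$ and $k<e_m$, which proves the last claim. Also, $m\in B_k$ exactly when $m\in A_k$ and $k_m\le k<e_m$.

Consider the first admission of $m$ to the subsequence. Either $m\in C_{l_1}$, or $m\notin A_{l_1}$ and $m$ has entered the pool since $l_1$. At a later admission, at $l_i$ say, we have $k_m\le l_{i-1}<e_m$. Hence $m\notin A_{l_{i-1}}$, and $m$ entered the pool during $(l_{i-1},l_i]$. These pool entries are distinct, and summing over $m$ gives the bound. ∎

The next lemma is the key step. For Gaussian variables it follows from Slepian (1962). The interchange in its proof resembles arguments for the optimality of first-come, first-served queues (Kingman, 1962).

**Lemma A.2 (First in, first out is least favorable).** *Let $X_1,X_2,\dots$ be i.i.d. real random variables, and let $B_1,\dots,B_K$ be fixed finite sets of indices. Put $B^*_k=\{n_k-|B_k|+1,\dots,n_k\}$. For all $x_1,\dots,x_K\in[-\infty,\infty]$,*

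$$
\mathbb P\Big(\sum_{m\in B_k}X_m\le x_k\ \ \forall k\Big)\ \ge\ \mathbb P\Big(\sum_{m\in B^*_k}X_m\le x_k\ \ \forall k\Big).
$$

*Proof.* A *stay* of $m$ is a maximal interval of times at which $m\in B_k$. We transform the stays without increasing the probability on the left, and without changing any $n_k$ or $|B_k|$.

First suppose that a variable $X$ has several stays. Assign its last stay to a new independent copy $X'$. Condition on all other variables. Apart from constraints involving neither variable, the event changes from $\{X\le a,\ X\le c\}$ to $\{X\le a,\ X'\le c\}$ for some $a,c$. Its probability changes from the minimum of two probabilities to their product. Repeating this step leaves one stay per variable.

Next suppose that $X$ has stay $[s,e]$ and $X'$ has stay $[s',e']$, with $s<s'\le e'<e$. Replace these by $[s,e']$ and $[s',e]$. Condition on all other variables. The constraints on the three periods $[s,s')$, $[s',e']$ and $(e',e]$ change from

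$$
E=\{X\le a,\ X+X'\le b,\ X\le c\}\quad\text{to}\quad E'=\{X\le a,\ X+X'\le b,\ X'\le c\}.
$$

If $a\le c$, then $E'\subseteq E$. If $a>c$, exchanging $X$ and $X'$ maps $E'$ into $E$. In both cases $\mathbb P(E')\le\mathbb P(E)$.

Each interchange increases the bounded integer $\sum_{\text{stays}}s\,e$ by $(s'-s)(e-e')$, so the process terminates. At that point, number the variables by starting time, breaking ties by ending time. The ending times are then nondecreasing. The variables present at time $k$ are thus the last $|B_k|$ of the first $n_k$. ∎

We use the lemma in the following form. If the $X_m$ take finitely many values and the $g_k$ are nondecreasing, then replacing $B_k$ by $B^*_k$ stochastically increases $\max_k g_k(\sum_{m\in B_k}X_m)$.

**Lemma A.3.** *Let the $\xi_m$ be independent fair signs, and let the fixed sets $B_k$ have at most $n$ admissions. For $\theta\in(0,1)$ and $\lambda>0$,*

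$$
\mathbb E\Big(\sup_k\sum_{m\in B_k}\log(1+\theta\xi_m)-\lambda\Big)_+\le\frac{n\theta^2}{e^\lambda-1}.
$$

*Proof.* We may take $n$ to be an integer. By Lemma A.2, it suffices to bound the maximum over all windows of $n$ tosses. This maximum is $\log\max_{i\le n}G_i$, where

$$
G_0=1,\qquad G_i=\max\{1,G_{i-1}(1+\theta\xi_i)\}
$$

is Page's statistic. Let $f(x)=x-2+1/x=(x-1)^2/x$, and let $\Delta(x)=\mathbb E[f(G_i)\mid G_{i-1}=x]-f(x)$.

If $x(1-\theta)\ge1$, then $\Delta(x)=\theta^2/\{x(1-\theta^2)\}\le\theta^2$. Otherwise, the arithmetic–geometric mean inequality gives

$$
\Delta(x)=1-\frac{x(1-\theta)}2-\frac{1+2\theta}{2x(1+\theta)}\le1-\sqrt{\frac{(1-\theta)(1+2\theta)}{1+\theta}}\le\theta^2.
$$

The last step uses $(1-\theta)(1+\theta)^3\le1+2\theta$.

Thus $f(G_i)-i\theta^2$ is a supermartingale. Since $f$ is nonnegative and increasing on $[1,\infty)$, optional stopping gives $\mathbb P(\max_iG_i\ge x)\le n\theta^2/f(x)$ for $x>1$. Integrating against $dx/x$ over $x>e^\lambda$ completes the proof. ∎

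## Appendix B: Proof of Theorem 4.2

Condition on $\mathcal F$ throughout.

*The turnover test.* Put $q_0=(1-\epsilon)q$ and $\gamma=1+\epsilon/2$. Fix one pool sequence, and let $u_i=\gamma^i\lambda/\log2$ for $i\ge0$. For $i\ge1$, let $d_i\in(0,u_i)$ solve $I(u_i,d_i)=\lambda$, and put $\theta_i=(u_i-d_i)/(u_i+d_i)$. By (1),

$$
\theta_i^2\le2\lambda/u_i=2\gamma^{-i}\log2. \tag{6}
$$

Define the fixed set of sites

$$
\mathcal K_i=\{k:\ |C_k|\le(1+q)u_i/q_0,\ \ J_k\le(T-1)u_i/q_0\},
$$

and let

$$
Y_i=\Big(\sup_{k\in\mathcal K_i}\sum_{m\in B_k}\log(1+\theta_i\xi_m)-\lambda\Big)_+.
$$

By Lemma A.1, the sets $B_k$, $k\in\mathcal K_i$, have at most $(T+q)u_i/q_0$ admissions. Lemma A.3 gives

$$
\mathbb EY_i\le\frac{(T+q)u_i\theta_i^2}{q_0(e^\lambda-1)}. \tag{7}
$$

Suppose that the pool passes at site $k$. By (1), $q_0R_k\ge u_0$, so $u_{i-1}\le q_0R_k<u_i$ for some $i\ge1$. Since $D_k<q_0R_k$, relation (5) shows that $k\in\mathcal K_i$. Since $I(u_i,D_k)\ge\lambda$, we have $t_k\le D_k\le d_i$. Therefore

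$$
\lambda+Y_i\ge V_k\log(1+\theta_i)+d_i\log(1-\theta_i)=\lambda+(V_k-u_i)\log(1+\theta_i).
$$

Using $\log(1+\theta)\ge\theta\log2$, we obtain

$$
\frac{V_k}{R_k}\le\gamma q_0+Y,\qquad Y:=\sum_{i\ge1}\frac{q_0Y_i}{u_{i-1}\theta_i\log2}.
$$

The variable $Y$ does not depend on $k$. By (6), (7) and $\gamma\le5/4$,

$$
\mathbb EY\le\frac{T+q}{e^\lambda-1}\sqrt{\frac2{\log2}}\;\frac{\gamma}{\sqrt\gamma-1}\le\frac{9(T+q)}{\epsilon(e^\lambda-1)}=\frac{\pi\epsilon q}2.
$$

Now $\sup_k\mathrm{FDP}_k$ is at most $\gamma q_0$ plus the sum of the variables $Y$ over all pool sequences. Since $\gamma q_0\le(1-\epsilon/2)q$ and the weights sum to at most one, its expectation is at most $q$.

*The ledger test.* Let $H_k$ and $L_k$ count the heads and tails in the increasing fixed sets $U_k=\bigcup_{l\le k}B_l$. A tail in $U_k\setminus B_k$ was once a control. It is not one now, because a control whose negative sign is at $k_m$ belongs to $B_k$. Hence $F_k\ge L_k-t_k$. By (5),

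$$
D_k+F_k\ge L_k,\qquad R_k-F_k\le|C_k|-L_k\le R_k.
$$

So (3) implies

$$
1+L_k\le q(|C_k|-L_k). \tag{8}
$$

Fix a horizon $K$, and let $\tau$ be the last $k\le K$ satisfying (8). If there is none, take $U_\tau=\emptyset$. The sequence $H_k$ is nondecreasing and $|C_k|-L_k$ is nonincreasing. Every passing site $k\le K$ therefore has

$$
\mathrm{FDP}_k\le\frac{H_k}{|C_k|-L_k}\le\frac{H_\tau}{|C_\tau|-L_\tau}\le q\,\frac{H_\tau}{1+L_\tau}.
$$

We use the following result of Barber and Candès (2015). For fair tosses, the ratio $\text{heads}/(1+\text{tails})$ among the first $n$ tosses is a supermartingale as $n$ decreases, for the filtration generated by the counts at times $n'\ge n$, and its mean is at most one.

The event $\{\tau\ge k\}$ is determined by $(L_l)_{l\ge k}$, so $|U_\tau|$ is a stopping time for that filtration. Hence $\mathbb E\max_{k\le K}\mathrm{FDP}_k\le q$. Let $K\to\infty$. ∎

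## Appendix C: Proof of Theorem 4.3

*(a)* By Lemma A.1, the event implies that some $B_k$ contains at least $\max(v,|B_k|-d)$ heads, and the $B_k$ have at most $n$ admissions. By Lemma A.2, its probability is at most the probability that some window of $n$ tosses has at least $v$ heads and at most $d$ tails. Such a window can be shortened or extended to one of length $v+d$ with at least $v$ heads.

For equality, take $M=n$ and $w=v+d$. Let groups $1,\dots,w$ be null at site 1, and let group $w+k-1$ be null at site $k$ for $2\le k\le n-w+1$. Give null groups fair $\pm1$ statistics, and let all other statistics equal 1. Use $A_k=\{k,\dots,n\}$ for $k\le n-w+1$, and empty pools afterwards. Then $B_k$ runs through all windows of length $w$, and $D_k=t_k$.

*(b)* Put $c_k=|C_k|$ and $s_k=|C_k\setminus B_k|$. Both are nonincreasing. By (5), $\mathrm{FDP}_k\le g_k(V_k)$, where

$$
g_k(h)=\frac{h}{(s_k+h)\vee1}\,\Phi(s_k+h,\ c_k-s_k-h)
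$$

is nondecreasing in $h$.

Set $C_{k_0-1}=[M]$ and $B_{k_0-1}=\emptyset$. Before each $B_k$, insert the auxiliary set $B_{k-1}\cup(C_{k-1}\setminus C_k)$, with the function $g\equiv0$. Each group has at most one stay in the enlarged sequence. The groups admitted up to $B_k$ are exactly those outside $C_k\setminus B_k$, so they number $M-s_k$.

Lemma A.2 therefore replaces $B_k$ by $\{M-c_k+1,\dots,M-s_k\}$. Reversing the order of the tosses gives the upper bound, conditionally on $\mathcal F$ and hence unconditionally.

For equality, take any admissible $(s_k)$ and $(c_k)$, and let $A_k=[c_k]$. Make group $m$ null only at the first site with $s_k<m$, with statistics as in (a). Then $\mathrm{FDP}_k=\phi(s_k,c_k)$. The maximum is attained because there are finitely many sets of pairs $(s,c)$. ∎

## Appendix D: Proof of Theorem 4.4

*(a)* Under (4), the left side of (2) is at least $qR_k\,I(1-\epsilon,\rho)$. Choose $\epsilon$ so that $(1+\delta)I(1-\epsilon,\rho)>I(1,\rho)$. Since $\lambda=\log(T/q)+O(1)$ for this fixed $\epsilon$, the pool passes when $T/q$ is large.

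*(b)* Choose $\eta\in(0,1/4]$ so that $(1-\delta)I(1+3\eta,\rho)<I(1,\rho)$. Put

$$
r=\lceil(1-\delta)r^*\rceil,\quad u=qr,\quad d=\lfloor\rho u\rfloor,\quad v=\lceil(1+3\eta)u\rceil,\quad w=v+d.
$$

All limits below are as $T/q\to\infty$. We have $u=(1-\delta)\log(T/q)/I(1,\rho)+O(1)$, so eventually $v\le r$ and $w\le3u$. The standard lower bound for a binomial probability gives

$$
p:=\binom wd2^{-w}\ge\frac{e^{-I(v,d)}}{w+1}\ge(T/q)^{-\kappa}
$$

eventually, for some $\kappa<1$ depending only on $\rho$ and $\delta$.

*Construction.* Start with a pool of $r+d+\lfloor\eta r\rfloor$ groups. At each site, choose a uniformly random batch of $w$ pool members to be null, with fair $\pm1$ statistics. From the next site on, this batch has statistic 0 and is out of the pool. All remaining statistics are non-null and equal 1.

The first $\lfloor(T-1)r/w\rfloor$ departing batches are replaced by unused groups, taken in a fixed order. The next $\lfloor\eta r/w\rfloor$ are not replaced. The pools are determined by the magnitudes, and the construction lasts for $n\ge\eta T/(3q)-1$ sites. Hence $np\to\infty$. Throughout,

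$$
r+d\le|A_k|\le(1+\eta)r+d,\qquad J_k\le(T-1)r.
$$

The $D_k$ are independent $\mathrm{Binomial}(w,1/2)$ variables, each independent of the earlier data.

*The procedure must report when $D_k=d$.* Modify site $k$ so that no pool member is null and a uniformly random set of $d$ members has statistic $-1$. The result is a mixture of streams satisfying (4). Its data up to site $k$ have the same law as the original data given $D_k=d$. Therefore

$$
\mathbb P(D_k=d,\ \widehat S_k=\emptyset)\le p\beta.
$$

For a constant $a>0$, stop at the first site $\tau$ with $D_\tau=d$, or at site $\lceil a/p\rceil$ if there is none by then. Eventually $\lceil a/p\rceil\le n$, and

$$
\mathbb P(D_\tau=d,\ \widehat S_\tau\ne\emptyset)\ge1-e^{-a}-(a+1)\beta.
$$

*The report has a large FDP.* Given the data up to $\tau$, on $\{D_\tau=d\}$ all controls are null. The false winners form a uniformly random $v$-subset of at most $(1+\eta)r$ winners. Each pool member is thus null with conditional probability at least $v/\{(1+\eta)r\}$. It follows that

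$$
\mathbb E\,\mathrm{FDP}_\tau\ge q\,\frac{1+3\eta}{1+\eta}\,\{1-e^{-a}-(a+1)\beta\}.
$$

This exceeds $q$ if we choose $a$ large and then $\beta$ small. The expectation averages over the batches, and fixing them gives a stream. Some stream therefore has FDR greater than $q$.

If $T=1$, no unused groups are needed. Every group outside the pool then lies in $\mathcal H^{1:\tau}$, so the bound holds for arbitrary $\widehat S_\tau$. ∎

## Appendix E: Proofs of Propositions 4.1 and 4.5

*Proposition 4.1.* Condition on all magnitudes. Each site multiplies the product signs by a fresh uniform sign vector, so the vectors of product signs are independent and uniform across $k$. The knockoff+ filter selects something whenever the $\lceil1/q\rceil$ products of largest magnitude are all positive. Every nonempty selection has FDP one. ∎

*Proposition 4.5.* Fix $\theta\in(0,1)$ and put $\lambda=\log(1+1/q)$. For $i\ge1$, let

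$$
Y_i=\Big(\sup_{k:\,|C_k|\le2^{i+1}/q}\ \sum_{m\in B_k}\log(1+\theta\xi_m)-2^{i-1}\lambda\Big)_+.
$$

Since $e^{2^{i-1}\lambda}-1\ge2^{i-1}/q$, Lemmas A.1 and A.3 give $\mathbb EY_i\le4$.

At a passing site, $2^{i-1}\le qR_k<2^i$ for some $i\ge1$. Moreover $t_k\le qR_k$ and $|C_k|\le2^{i+1}/q$. Hence

$$
V_k\log(1+\theta)\le-qR_k\log(1-\theta)+2^{i-1}\lambda+Y_i.
$$

Divide by $R_k$, and bound $Y_i/R_k$ by $q\sum_{j\ge1}2^{1-j}Y_j$. This yields

$$
\mathrm{FDR}_{\rm mon}\le q\,\frac{\log(1+1/q)+8-\log(1-\theta)}{\log(1+\theta)}.
$$

Letting $q\to0$ and then $\theta\to1$ gives the upper bound.

For the lower bound, fix $\eta\in(0,1)$ and start with $\lceil(1+\eta)/q\rceil$ groups. At each site, make a new batch of $w=\lfloor(1-\eta)\log_2(1/q)\rfloor$ groups null, with fair $\pm1$ statistics, and remove it from the pool at the next site. All other statistics equal 1.

The pool has at least $1/q$ members for the first $\lfloor\eta/(qw)\rfloor$ sites. Since $2^{-w}\eta/(qw)\to\infty$, with probability tending to one some batch at these sites consists entirely of heads. The test then passes, with FDP at least $w/\lceil(1+\eta)/q\rceil$. Let $q\to0$ and then $\eta\to0$. ∎
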